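\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Wint}{W_{\mathrm{int}}}

\begin{document}

\title{Selective coverage for all but a few groups:\\ minimax widths for a normal winner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the largest of $n\ge3$ independent normal observations with a common known variance is selected, and a confidence set is reported for its mean. It is known that the set has infinite expected width if every group must be covered with probability at least $1-\alpha$ conditional on winning. We show that the expected width can be bounded uniformly in the means if, at each mean vector, a single group is excused from this requirement. We then find the minimax expected width, averaged over the identity of the winner, when up to $k$ groups are excused, for fixed $\alpha$ and $1\le k\le n/2$. For general confidence sets, measured by Lebesgue measure, it is of order $\sqrt{\log n}\,\log(n/k)$, and it is asymptotic to $\log(1/\alpha)\sqrt{2\log n}\,\log(n/k)$ standard deviations as $n/k\to\infty$. For intervals, with $\alpha<1/2$, it is of order $\sqrt{\log n}\;n/k$. The choice of exceptions matters: excusing only the $k$ groups with the lowest means leaves the worst-case expected width infinite.
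\end{abstract}

\section{Introduction}

When several groups are compared and the one with the best outcome is singled out, a confidence set for its mean has to account for the selection. The set may be calibrated on average over which group wins, or separately for each possible winner. \citet{HT} call these marginal and selective coverage. They illustrate the difference with a school system. The superintendent may be content with a guarantee that holds on average, while each school wants one that applies on the occasions when it is the school being singled out.

The second guarantee is expensive. The usual conditional intervals \citep{Lee,AKM} become very wide when the two leading observations nearly tie, and intervals of this type have infinite expected width \citep{KL}. \citet{HT} proved that in the normal means model the same is true of every procedure with constant selective coverage. They asked whether it helps to require only that coverage be at least $1-\alpha$, and showed that it does not for equivariant procedures and two groups with equal variances and equal means. \citet[Proposition 1(iii)]{Qu} have since removed these restrictions. Any procedure that gives every group selective coverage at least $1-\alpha$ has infinite expected width at every mean vector.

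The available remedies change either the experiment or the guarantee. One can randomize the selection \citep{Bakshi} or collect auxiliary measurements \citep{Qu}. One can settle for marginal coverage \citep{AKM,ZF,SB}. Or one can approximate selective coverage by empirical Bayes methods, which \citet{HT} evaluate numerically. Marginal coverage leaves much uncontrolled. If one group is far ahead, a Bonferroni interval has selective coverage near zero for all of the other $n-1$ groups at once.

This article asks how many of the schools can be given the guarantee they want, and at what cost. We place a family of requirements between the two standard ones:
\begin{description}
\item{Selective:} at every mean vector, every group is covered with probability at least $1-\alpha$ given that it wins;
\item{Selective with $k$ exceptions:} at every mean vector, this holds for all but at most $k$ groups.
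\end{description}
There is no prior distribution, no restriction on the means and no change to the selection rule. The procedures we construct also have marginal coverage. Relaxations of a similar kind are familiar outside of selective inference. \citet{HH} require a confidence band to have pointwise coverage at all but a small proportion of points, and \citet{AKP} control coverage on average across groups. We know of no earlier study of such a requirement conditional on selection.

In Section 2 we state the minimax expected width for independent observations with unit variance, fixed $\alpha$ and $1\le k\le n/2$. One exception brings it down from infinity to order $(\log n)^{3/2}$. Excusing any fixed fraction of the groups brings it to $\sqrt{\log n}$, the order of the Bonferroni width. The shape of the confidence set matters a great deal. The factor multiplying $\sqrt{\log n}$ is $\log(n/k)$ for general sets, but $n/k$ for intervals when $\alpha<1/2$. Section 3 constructs a procedure that attains these rates, and Section 4 gives matching lower bounds, which hold without equivariance. Section 5 discusses limitations.

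\section{Selective coverage control with exceptions}

\subsection{Counting the groups that are covered}

Let $Z_j\sim N(\mu_j,1)$ independently for $j=1,\ldots,n$, where $n\ge3$ and $\bs\mu\in\R^n$ is unknown. Any common known variance reduces to this case by rescaling. Let $S$ be the index of the largest observation and let $\theta=\mu_S$. A confidence procedure is a map $C$ from $\R^n$ to subsets of $\R$ with measurable graph, and its width $|C|$ is its Lebesgue measure. The selective coverage of group $s$ is
\[
\kappa_s(\bs\mu)=\Pr\nolimits_{\bs\mu}(\mu_s\in C(\bs Z)\mid S=s).
\]

\begin{definition}
A procedure has $1-\alpha$ selective coverage with $k$ exceptions if
\[
\#\{s:\kappa_s(\bs\mu)<1-\alpha\}\le k\qquad\text{for every }\bs\mu\in\R^n.
\]
We write $W(n,k)$ for the infimum of $\sup_{\bs\mu}\E_{\bs\mu}|C(\bs Z)|$ over such procedures, and $\Wint(n,k)$ for the infimum over those whose values are intervals.
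\end{definition}

The exceptions may depend on $\bs\mu$. The expected width is marginal over $S$. Since every group wins with positive probability, a finite marginal expected width implies that every selective expected width $\E_{\bs\mu}[\,|C|\mid S=s]$ is finite as well.

It is essential that coverage be allowed to exceed $1-\alpha$. Each $\kappa_s$ is real analytic, so it equals $1-\alpha$ either everywhere or only on a null set. If at every $\bs\mu$ some group had coverage exactly $1-\alpha$, then some $\kappa_s$ would be constant, and Corollary 1 of \citet{HT} would give infinite expected width.

\subsection{Minimax expected widths}

Throughout we write
\[
\lambda=\sqrt{2\log n},\qquad N=n/k.
\]
The notation $x\asymp y$ means that $x/y$ lies between two positive constants depending only on $\alpha$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, and let $n\ge3$ and $1\le k\le n/2$.
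\begin{enumerate}
\item[(a)] $W(n,k)\asymp\lambda\log N$.
\item[(b)] Along any sequence with $N\to\infty$, $\;W(n,k)=\{1+o(1)\}\log(1/\alpha)\,\lambda\log N$.
\item[(c)] If $\alpha<1/2$, then $\Wint(n,k)\asymp\lambda N$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorems \ref{thm:cover} and \ref{thm:width} below, and the lower bounds are Theorem \ref{thm:lower}. With a single exception,
\[
W(n,1)\sim\sqrt2\,\log(1/\alpha)(\log n)^{3/2},\qquad\text{whereas}\qquad \Wint(n,1)\asymp n\sqrt{\log n}\quad(\alpha<1/2).
\]

Marginal coverage averages the $\kappa_s$ with weights equal to the probabilities of winning, so it nearly ignores unlikely winners. Theorem \ref{thm:main} also describes what happens when the groups are weighted equally.

\begin{corollary}\label{cor:avg}
Let $n\ge3$ and $\alpha\in(0,1/2)$, and require $n^{-1}\sum_s\kappa_s(\bs\mu)\ge1-\alpha$ for all $\bs\mu$. The minimax expected width, over sets or over intervals, is infinite if $n\alpha<1$ and finite if $n\alpha>1$. For $n\ge2/\alpha$ it is $\asymp\sqrt{\log n}$.
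\end{corollary}

\begin{proof}
If $n\alpha<1$, every $\kappa_s$ is at least $1-n\alpha>0$, and Theorem \ref{thm:lowest} below applies with $k=0$. If $n\alpha>1$, use Theorem \ref{thm:main}(c) with one exception and error rate $\alpha-1/n$. If $n\ge2/\alpha$, use it with $k=\lfloor n\alpha/2\rfloor$ and error rate $\alpha/2$, so that $N\le4/\alpha$. Conversely, Markov's inequality shows that at most $n/2$ groups have $\kappa_s<1-2\alpha$, and Theorem \ref{thm:main}(a) gives the lower bound.
\end{proof}

\section{A procedure with bounded expected width}

\subsection{Construction}

Let $Y>X>X'$ be the three largest observations, and put
\[
D=Y-X,\qquad G=X-X',\qquad T=X-\theta.
\]
When $T$ is large, $D$ is approximately exponential with rate $T$ given the unselected observations. A conditional procedure therefore retains the candidate value $X-t$ for all $t$ up to a multiple of $1/D$. Since $D$ has positive density at zero, retaining $t$ costs a multiple of $dt/t$ in expected width, and the total diverges. Our plan is to use the unselected observations to restrict $t$ to a set on which $dt/t$ has small mass.

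Here is an informal account of why this is possible. Order the groups so that $\mu_1\ge\cdots\ge\mu_n$, and let $\Delta_j=\mu_1-\mu_j$. A group $s$ that is far behind wins by meeting group 1 about halfway. If $\Delta_s$ is well above $2\Delta_2$, the halfway point lies below $\mu_2$. Group 2 must then be pulled down too, and the data show a near tie among three groups. Such ties are rare enough that we can afford to retain many values of $t$ when they occur. The remaining groups have $\Delta_s$ between $\Delta_2$ and about $2\Delta_2$. We excuse the lowest $k$ groups \emph{in this band}. When another member of the band wins, the observations from those $k$ groups stay near their means and indicate roughly where $\theta$ is.

To define the procedure, fix $\gamma\in(0,\alpha/2]$ and set
\[
a=\log\frac1{\alpha-\gamma},\qquad b=\sqrt{2\log(4n/\gamma)},\qquad K=\log(6/\gamma).
\]
Let $\T$ be the set of $t>b$ that satisfy at least one of the following:
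\begin{enumerate}
\item[(T1)] $t\le200N\max(b,K/G)$;
\item[(T2)] $G/4\le t\le8NG$;
\item[(T3)] at least $k$ unselected observations lie within $t/(2N)$ of $X-t$.
\end{enumerate}
This set depends only on the unselected observations $\bs Z_{-S}$. Our confidence set is
\begin{equation}\label{eq:C}
C^*=[Y-2b,\,Y+2b]\;\cup\;\{X-t:\ t\in\T,\ tD\le a\},
\end{equation}
and our interval $I^*$ is its convex hull. Like the hybrid interval of \citet{AKM}, it combines a simultaneous interval with a conditional test. The hybrid interval stays inside its simultaneous interval, whereas $C^*$ has to reach beyond it.

\subsection{Coverage}

Let $\zeta_j=Z_j-\mu_j$, let $J$ be the index of the runner-up, and let $\mathrm{TN}(u)$ denote the standard normal distribution restricted to $(u,\infty)$. We use three conditional distributions, each of the kind studied by \citet{Lee}.
\begin{enumerate}
\item[(R1)] Given $S$ and $\bs Z_{-S}$, we have $Y-\theta=T+D\sim\mathrm{TN}(T)$.
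\item[(R2)] Given $S$ and $Y$, we have $-\zeta_j\sim\mathrm{TN}(\mu_j-Y)$ for each $j\ne S$.
\item[(R3)] Given $S$, $J$, $D$ and the other $n-2$ observations,
\[
V:=\frac{\zeta_S+\zeta_J}{\sqrt2}=v+\sqrt2\,G\sim\mathrm{TN}(v),\qquad\text{where }v=\frac{2X'+D-\mu_S-\mu_J}{\sqrt2}.
\]
\end{enumerate}
The last holds because the sum and the difference of two observations are independent. The bounds we need for $\mathrm{TN}(u)$ are collected in Lemma \ref{lem:tn} of Appendix A.

\begin{theorem}\label{thm:cover}
Let $\alpha\in(0,1)$, $n\ge3$ and $1\le k\le n/2$. Then $C^*$ and $I^*$ have $1-\alpha$ selective coverage with $k$ exceptions. They also have marginal coverage at least $1-\alpha$, and no group that wins with probability at least $n^{-4}$ is an exception.
\end{theorem}

\begin{proof}
It suffices to treat $C^*$. The last two claims follow from $\Pr(|\zeta_s|>2b)\le e^{-2b^2}\le\alpha n^{-4}$.

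The procedure ignores labels, so assume $\mu_1\ge\cdots\ge\mu_n$. Let $q\ge2$ be the largest index with
\[
\Delta_q\le\Big(2+\frac1{10N}\Big)\Delta_2.
\]
We show that $\kappa_s\ge1-\alpha$ if $s=1$, if $2\le s\le q-k$, or if $s>q$. This leaves at most $k$ groups. All probabilities below are conditional on $S=s$.

Condition first on $\bs Z_{-S}$ and use (R1) and Lemma \ref{lem:tn}(i). If $T\le b$, then $|Y-\theta|>2b$ has probability at most $2e^{-b^2/2}\le\alpha-\gamma$. If $T\in\T$, then $TD>a$ has probability at most $e^{-a}=\alpha-\gamma$. It is therefore enough to prove that
\[
\Pr(F)\le\gamma,\qquad\text{where }F=\{T>b,\ T\notin\T\}.
\]
By (T1), $T>200Nb$ on $F$.

Let $\mathcal E$ be the event that
\begin{equation}\label{eq:good}
\min(\mu_j,Y)-b\le Z_j\le\mu_j+b\qquad\text{for all }j\ne s
\end{equation}
and, if $s\ne1$, that $Y\ge(\mu_1+\mu_s)/2-b$. By (R2), each inequality in \eqref{eq:good} fails with probability at most $e^{-b^2/2}$. The same bound applies to the last requirement. Indeed $Y\ge(Z_s+Z_1)/2$, and given $Z_s-Z_1$ and the other observations, $(\zeta_s+\zeta_1)/\sqrt2$ is a standard normal variable truncated from below. Hence $\Pr(\mathcal E^c)\le2ne^{-b^2/2}=\gamma/2$.

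If $s=1$, then $T\le b$ on $\mathcal E$, and we are done. If $s\ge2$, then $X\ge Z_1$, so on $\mathcal E$
\begin{equation}\label{eq:X}
\frac{\mu_1+\mu_s}2-2b\le X\le\mu_1+b,\qquad\text{that is,}\qquad\frac{\Delta_s}2-2b\le T\le\Delta_s+b.
\end{equation}

\emph{The case $2\le s\le q-k$.} Suppose that $\mathcal E$ holds and $T>200Nb$. We show that $T\in\T$, so that $\mathcal E\cap F$ is empty. One of the two largest unselected observations comes from a group other than 1, so $X'\le\mu_2+b$. Together with $\mu_s\le\mu_2$ this gives $X-\mu_2\le\min(T,G)+b$. By \eqref{eq:X},
\[
2\Delta_2-\Delta_s=\mu_1+\mu_s-2\mu_2\le2(X-\mu_2)+4b\le2\min(T,G)+6b.
\]
For $j=s+1,\ldots,s+k$ we have $\mu_j\le\theta<Y$, so $|Z_j-\mu_j|\le b$ by \eqref{eq:good}. Since $j\le q$ and $\Delta_2\le\Delta_s\le2T+4b$,
\begin{equation}\label{eq:marker}
|Z_j-\theta|\le\Delta_j-\Delta_s+b\le2\min(T,G)+\frac T{5N}+8b\le2\min(T,G)+\frac T{4N}.
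\end{equation}
If $T>8NG$, the right side is at most $T/(2N)$, and $T$ satisfies (T3). Suppose instead that $T\le8NG$. Because $Z_{s+1}\le\theta+b<X$, we have $Z_{s+1}\le X'$. Then \eqref{eq:marker} gives $G\le X-Z_{s+1}\le4T$, and $T$ satisfies (T2).

\emph{The case $s>q$.} Let $M=\Delta_s-2\Delta_2=2\mu_2-\mu_1-\mu_s$. The definition of $q$ gives $M>\Delta_s/(21N)$. On $\mathcal E\cap F$ we have $\Delta_s\ge T-b\ge0.995\,T$, and so
\[
M\ge\frac T{25N}>8b,\qquad G>\frac{200NK}T\ge\frac{8K}M=:g,
\]
where the bound on $G$ holds because (T1) fails. We may thus assume $M>8b$, and it remains to bound $\Pr(\mathcal E,\ G>g)$. Groups 1 and 2 are unselected, so $X'\ge\min(Z_1,Z_2)$.

The event $G>g$ requires $Z_1<Y-g$ or $Z_2<Y-g$. Given any value $Y\le\mu_2-M/8$, this has probability at most $2e^{-Mg/8}=2e^{-K}$, by (R2). If instead $Y>\mu_2-M/8$ and $\mathcal E$ holds, then \eqref{eq:good} gives $X'\ge\mu_2-M/4$, so that
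\[
\sqrt2\,v\ge2X'-\mu_s-\mu_1\ge M/2.
\]
By (R3), $\Pr(G>g,\ \sqrt2\,v\ge M/2)\le e^{-Mg/2}\le e^{-K}$. Altogether $\Pr(\mathcal E\cap F)\le3e^{-K}=\gamma/2$.
\end{proof}

\subsection{Expected width}

Condition (T3) can hold at arbitrarily large values of $t$. However, it requires $k$ observations in a window of relative width $1/N$, and there are fewer than $n=kN$ unselected observations. The values it admits therefore have bounded mass under $dt/t$, wherever they lie. They may still be spread over a number of different scales proportional to $N$, and an interval pays for each scale in full.

\begin{theorem}\label{thm:width}
Under the conditions of Theorem \ref{thm:cover}, there is a constant $c$ depending only on $\alpha$ and $\gamma$ such that for every $\bs\mu\in\R^n$,
\[
\E_{\bs\mu}|C^*|\le a(\lambda+6)\log N+c\lambda,\qquad\E_{\bs\mu}|I^*|\le c\lambda N.
\]
\end{theorem}

The proof is in Appendix B. Taking $\gamma=\alpha/2$ gives the upper bounds in parts (a) and (c) of Theorem \ref{thm:main}. For part (b), note that $N\to\infty$ forces $\lambda\to\infty$, and that $a\to\log(1/\alpha)$ as $\gamma\to0$.

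\section{Limits on what exceptions can achieve}

The next result shows that no other choice of procedure or of exceptions improves the rates, or the leading constant for sets.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$. There is a constant $c>0$ depending only on $\alpha$ such that for $n\ge3$ and $1\le k\le n/2$:
\begin{enumerate}
\item[(a)] $W(n,k)\ge c\lambda\log N$;
\item[(b)] $\liminf W(n,k)/(\lambda\log N)\ge\log(1/\alpha)$ along any sequence with $N\to\infty$;
\item[(c)] $\Wint(n,k)\ge c\lambda N$ if $\alpha<1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. It starts from the comparison behind the impossibility results of \citet{HT} and \citet{Qu}: a win by a group with mean $-\eta$ over a rival with mean $\eta$ looks like a near tie between two groups with mean zero. By itself this proves nothing here, because the procedure may excuse the group at $-\eta$. We therefore put several times $k$ exchangeable groups near $-\eta$, so that a good share of them must be covered. There are enough groups to do this for a number of values of $\eta$ proportional to $N$, all at once. Spacing these values evenly gives the factor $\log N$, and spacing them geometrically gives the factor $N$ for intervals. A further $n/4$ groups with mean zero make near ties more frequent by the factor $\lambda$. For this to work the comparison must hold uniformly in $n$, which is the content of Lemma \ref{lem:compare}.

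One might expect the natural exceptions to be the groups least likely to win. That choice does not give a finite bound.

\begin{theorem}\label{thm:lowest}
Let $\alpha\in(0,1)$, $n\ge3$ and $0\le k\le n/2$. Suppose that $\kappa_s(\bs\mu)\ge1-\alpha$ whenever at least $k$ groups have means strictly below $\mu_s$. Then $\sup_{\bs\mu}\E_{\bs\mu}|C|=\infty$.
\end{theorem}

This is also proved in Appendix B; the case $k=0$ follows as well from \citet{Qu}. The reason is that $k$ remote groups can use up all of the exceptions. Procedure \eqref{eq:C} covers such groups, because their wins produce three-way near ties. Its exceptions can lie in the middle of the ranking.

\section{Discussion}

The infinite expected width found by \citet{HT} depends on insisting upon selective coverage for every single group. For independent normal observations with a common known variance, one exception per mean vector makes the expected width uniformly bounded. Any fixed proportion of the groups below one can be covered selectively, for large $n$, by an interval whose expected width is a constant multiple of the Bonferroni width. When the exceptions are few, disconnected sets are far smaller in the worst case than intervals.

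The guarantee concerns the collection of groups. Since the exceptions depend on the unknown means, a school named in advance cannot be sure that it is not one of them, and by \citet{Qu} no procedure of finite expected width can offer it that assurance. Our uniform bounds are for the marginal expected width. The expected width conditional on a very unlikely winner is finite, but may be large.

The numerical constants in \eqref{eq:C} were chosen to keep the proofs short, and we do not claim that the procedure is competitive for moderate $n$. We have not determined the leading constant for intervals, the boundary case $n\alpha=1$ of Corollary \ref{cor:avg}, or the rates under unequal variances or dependence.

\appendix

\section{Auxiliary results}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $x_\pm=\max(\pm x,0)$. The notation $\bs w\prec y$ means that every coordinate of $\bs w$ is below $y$. Note that $\lambda>1$.

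\begin{lemma}\label{lem:tn}
Let $U\sim\mathrm{TN}(u)$ and $x\ge0$.
\begin{enumerate}
\item[(i)] If $u\ge0$, then $\Pr(U>u+x)\le e^{-ux-x^2/2}$. For every $u$, both $\Pr(U>u_++x)$ and $\Pr(U<-x)$ are at most $e^{-x^2/2}$.
\item[(ii)] The density of $U$ is at most $1+u_+$.
\item[(iii)] $\E[U_+1(U>u+1)]\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from $\bar\Phi(u+x)=\int_u^\infty\phi(z)e^{-zx-x^2/2}\,dz$. The rest of (i) follows because $\mathrm{TN}(u)$ increases stochastically with $u$ and dominates $N(0,1)$. If $u<0$, the quantities in (ii) and (iii) are at most $2\phi(0)<1$. If $u\ge0$, then $U-u$ has density proportional to $\phi(z)e^{-uz}$ on $z>0$, so its mean is at most $2\phi(0)$. The maximum density of $U$ is therefore $\phi(u)/\bar\Phi(u)=\E U\le1+u$. The expectation in (iii) is $\phi(u+1)/\bar\Phi(u)\le(1+u)e^{-u}\le1$.
\end{proof}

The other two lemmas serve the lower bounds. Put
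\[
m=\max(2,\lceil n/4\rceil),\qquad r=n-m+1.
\]
For every $n\ge3$ we have $r\ge2n/3$ and $n-m\ge\lfloor n/2\rfloor$. Let $B$ be the expected maximum of $m$ independent standard normal variables. It is standard that $0<B\le\lambda$ and that $B/\lambda\to1$ as $n\to\infty$. In particular, $B/\lambda$ is bounded away from zero. Integration by parts gives $B=m(m-1)\int\phi^2\Phi^{m-2}$, so
\[
\nu(y,\bs w)=\frac{m(m-1)}B\,\phi(y)^2\prod_{j=1}^{m-2}\phi(w_j)\;1(\bs w\prec y)
\]
is a probability density on $\R\times\R^{m-2}$. For $\eta>0$ and $\bs\beta\in\R^{n-m}$, let $R_{\eta,\bs\beta}$ be the distribution of
\[
(y,\ y-d,\ \bs w,\ \bs z')\in\R^n,
\]
where $(y,\bs w)\sim\nu$, $d$ is exponential with rate $\eta$, and $\bs z'\sim N(\bs\beta,I)$, all independently. We write $Rf$ for the expectation of $f$ under $R$. Finally, let $\psi(x)=-\log(1-x)$ for $x<1$. This function is increasing and convex, and $\psi(x)\ge x$.

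\begin{lemma}\label{lem:compare}
For each $\epsilon\in(0,1)$ there is an $L\ge1$, depending only on $\epsilon$, such that the following hold for all $n\ge3$, $\eta\ge L\lambda$ and $\bs\beta\in(-\infty,-L\lambda]^{n-m}$.
\begin{enumerate}
\item[(i)] If $|\theta_0+\eta|\le\lambda/L$ and $\bs\mu=(\theta_0,\eta,\bs0_{m-2},\bs\beta)$, then the distribution of $\bs Z$ given $S=1$ is within $\epsilon$ of $R_{\eta,\bs\beta}$ in total variation.
\item[(ii)] If $f:\R^n\to[0,1]$ is measurable and invariant under permutations of its arguments, then
\[
\E_{(\bs0_m,\bs\beta)}f(\bs Z)\ge\frac B\eta\big\{\psi(R_{\eta,\bs\beta}f-\epsilon)-\epsilon\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_{\eta,\bs\beta}$. Expectations without a subscript are under $R$. We first record three properties of the density $\rho\propto\phi^2\Phi^{m-2}$ of $y$, whose mean we call $\bar y$.

First, $\rho/\phi^2$ is nondecreasing and $\rho/(\phi\Phi^{m-1})$ is decreasing. Thus $y$ lies stochastically between $N(0,1/2)$ and the maximum of $m$ standard normal variables, which gives
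\begin{equation}\label{eq:mean}
0\le\bar y\le\lambda,\qquad\E y_-\le1.
\end{equation}

Second, a density whose logarithm has second derivative at most $-2$ has variance at most $1/2$ \citep{BL}. This applies to every exponential tilt of $\rho$. The cumulant generating function of $y$ therefore has second derivative at most $1/2$, and
\begin{equation}\label{eq:mgf}
\E e^{x(y-\bar y)}\le e^{x^2/4}\qquad\text{for all }x\in\R.
\end{equation}

Third, let $y_0$ be the mode of $\rho$ and let $h=\rho(y_0)$. At the point $y_m\ge0$ with $\bar\Phi(y_m)=1/m$ we have $m\phi(y_m)\ge\max\{y_m,2\phi(0)\}$. Hence
\[
h\ge\rho(y_m)\ge\frac{\max\{y_m,2\phi(0)\}^2}{eB}\ge c_0\lambda
\]
for an absolute constant $c_0>0$, because $y_m/\lambda\to1$. If $\rho(y)=he^{-x}$ with $x>0$, integrating between $y_0$ and $y$ and using log-concavity gives $1\ge h|y-y_0|(1-e^{-x})/x\ge h|y-y_0|/(1+x)$. Therefore
\begin{equation}\label{eq:tail}
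\rho(y)\le he^{1-h|y-y_0|}.
\end{equation}

(i) Let $P$ be the distribution of $\bs Z$ given only that $Z_1$ exceeds $Z_2,\ldots,Z_m$, and let $\delta=\theta_0+\eta$. Expanding $\phi(y-\theta_0)\phi(y-d-\eta)$ shows that $dP/dR$ is proportional to
\[
\xi=\exp\{\delta(y-\bar y)+yd-d^2/2\}.
\]
We have $\E\log\xi=\bar y/\eta-1/\eta^2\ge-1/L^2$. For $L>2$, the Cauchy--Schwarz inequality gives
\[
(\E\xi)^2\le\E e^{2\delta(y-\bar y)}\;\E e^{2yd-d^2}\le\big(\E e^{2|\delta||y-y_0|}\big)^2\,\frac1{1-2/L}.
\]
Here the first factor was bounded using Jensen's inequality for $e^{-2\delta(\bar y-y_0)}$, and the second using \eqref{eq:mean} and \eqref{eq:mgf} conditionally on $d$. Now $|\delta|\le h/(c_0L)$, and by \eqref{eq:tail} the density of $h(y-y_0)$ at $x$ is at most $e^{1-|x|}$. The right side thus tends to one as $L\to\infty$, uniformly in all other quantities. So the Kullback--Leibler divergence $\log\E\xi-\E\log\xi$ tends to zero uniformly. By Pinsker's inequality, so does the total variation distance between $P$ and $R$.

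The distribution given $S=1$ is $P$ conditioned on $\bs z'\prec y$. By \eqref{eq:mean} and a union bound,
\[
R(\bs z'\not\prec y)\le R(y\le-L\lambda/2)+ne^{-L^2\lambda^2/8}\le2/L+n^{1-L^2/4}.
\]
This also tends to zero uniformly, which proves (i).

(ii) By symmetry among the first $m$ coordinates, we may restrict the expectation to the event that $Z_1$ and $Z_2$ are the largest and second largest of them, and multiply by $m(m-1)$. In the coordinates $(y,d,\bs w)$, the resulting measure has density $B\nu(y,\bs w)\chi$ on $d>0$, where
\[
\chi=e^{yd-d^2/2}\,1(\bs w\prec y-d).
\]
For fixed $d$, translating $y$ gives $\nu(\bs w\prec y-d)=\int\rho(y)e^{-2dy-d^2}dy\ge1-2d\lambda-d^2$. Also $(1-\chi)_+\le1(\bs w\not\prec y-d)+d\,y_-+d^2/2$. It follows that $\E[(1-\chi)_+\mid d]\le5\lambda d$ for $d\le1$.

Let $\Lambda=\log(1/\epsilon)$ and take $L\ge\Lambda$. Put $\bar f(x)=\E[f\mid d=x]$ and $x_0=\int_0^{\Lambda/\eta}\bar f(x)\,dx$. Since $f\chi\ge f-(1-\chi)_+$,
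\[
\E_{(\bs0_m,\bs\beta)}f(\bs Z)\ge B\int_0^{\Lambda/\eta}\{\bar f(x)-5\lambda x\}\,dx\ge\frac B\eta\Big(\eta x_0-\frac{5\Lambda^2}{2L}\Big).
\]
The exponential density is decreasing and $0\le\bar f\le1$, so
\[
Rf-\epsilon\le\int_0^{\Lambda/\eta}\eta e^{-\eta x}\bar f(x)\,dx\le1-e^{-\eta x_0}.
\]
Thus $\eta x_0\ge\psi(Rf-\epsilon)$, and (ii) holds once $L\ge5\Lambda^2/(2\epsilon)$.
\end{proof}

Given a procedure $C$, let $f_{\theta_0}(\bs z)$ be the fraction of the $n!$ permutations $\pi$ for which $\theta_0\in C(\pi\bs z)$. This function is permutation invariant. By Fubini's theorem, as in \citet{Ghosh} and \citet{Pratt},
\begin{equation}\label{eq:pratt}
\int\E_{\bs\mu}f_{\theta_0}(\bs Z)\,d\theta_0\le W_C:=\sup_{\bs\mu'}\E_{\bs\mu'}|C|\qquad\text{for every }\bs\mu.
\end{equation}
The next lemma is the only place where the number of exceptions enters the proof of Theorem \ref{thm:lower}.

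\begin{lemma}\label{lem:count}
Let $C$ have $1-\alpha$ selective coverage with $k\ge1$ exceptions, and let $\epsilon$ and $L$ be as in Lemma \ref{lem:compare}. For $i=1,\ldots,\ell$, let $\eta_i\ge L\lambda$ and let $Q_i$ be a distribution on a set $I_i\subset[-\eta_i-\lambda/L,-\eta_i]$, the sets $I_i$ being disjoint. Let $\bar R_i$ be the average of $R_{\eta_i,\bs\beta}$ when the coordinates of $\bs\beta$ are drawn independently from $Q=\ell^{-1}\sum_iQ_i$. Then for each $i$,
\[
\int\bar R_if_{\theta_0}\,Q_i(d\theta_0)\ge(1-\alpha)\Big(1-\frac{3\ell}{2N}\Big)-\epsilon.
\]
\end{lemma}

\begin{proof}
For any $\bs\mu$ and any set $\mathcal I$ of groups, applying the coverage requirement to each permutation of $\bs\mu$ and averaging gives
\[
\sum_{s\in\mathcal I}\E_{\bs\mu}[f_{\mu_s}(\bs Z)\mid S=s]\ge(1-\alpha)(|\mathcal I|-k).
\]
Set $\mu_2=\eta_i$ and $\mu_3=\cdots=\mu_m=0$, and draw the other $r$ means independently from $Q$. Let $\mathcal I$ consist of those among the $r$ groups whose means fall in $I_i$. Its expected size is $r/\ell$. Taking expectations and using the exchangeability of these groups,
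\[
\frac r\ell\iint\E_{(\theta_0,\eta_i,\bs0_{m-2},\bs\beta)}[f_{\theta_0}(\bs Z)\mid S=1]\;Q^{n-m}(d\bs\beta)\,Q_i(d\theta_0)\ge(1-\alpha)\Big(\frac r\ell-k\Big).
\]
Now use $k/r\le3/(2N)$ and Lemma \ref{lem:compare}(i).
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:width}]
In this proof $c$ denotes constants depending only on $\alpha$ and $\gamma$. Note that $\lambda\le b\le c\lambda$. Let $A=\max_j|\zeta_j|$. Integrating the bound $\Pr(A>x)\le\min(1,ne^{-x^2/2})$ gives $\E A^2\le\lambda^2+2$, and so $\E A\le\lambda+1$. With $H=[\log\{K/(bG)\}]_+$, we claim that
\begin{equation}\label{eq:moments}
\E(1+T_+)\le\lambda+2,\qquad\E[(1+T_+)H]\le c\lambda,\qquad\E[(1+T_+)1(G>1)]\le4.
\end{equation}

The first bound holds because $T\le\zeta_S\le A$. For the second, (R3), Lemma \ref{lem:tn}(ii) and $v\le V\le\sqrt2A$ give
\[
\Pr(G\le x)\le\sqrt2\,x\,\E(1+v_+)\le2(\lambda+2)x\le6bx.
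\]
Hence $\Pr(H>x)\le6Ke^{-x}$ and $\E H^2\le12K$, and the Cauchy--Schwarz inequality applies. For the third, $T_+\le\sqrt2\,V_++(\zeta_J)_-$. The event $G>1$ implies $V>v+1$, so $\E[V_+1(G>1)]\le1$ by Lemma \ref{lem:tn}(iii). With the other observations fixed, the event that group $j$ is among the top two is increasing in $\zeta_j$, and is therefore negatively correlated with $(\zeta_j)_-$. Thus
\[
\E(\zeta_J)_-\le\sum_j\phi(0)\Pr(j\in\{S,J\})=2\phi(0)<1,
\]
which completes the proof of \eqref{eq:moments}.

By (R1) and Lemma \ref{lem:tn}(ii),
\begin{equation}\label{eq:gap}
\Pr(D\le x\mid S,\bs Z_{-S})\le x(1+T_+).
\end{equation}
Since $\T$ is determined by $\bs Z_{-S}$,
\[
\E|C^*|\le4b+a\,\E\Big[(1+T_+)\int_\T\frac{dt}t\Big].
\]
Condition (T1) contributes $\log(200N)+H$ to the integral. Condition (T2) contributes at most $\log(32N)$, and adds nothing to (T1) when $G\le1$. For an unselected group $j$, put $x_j=X-Z_j$. Its observation counts towards (T3) only if
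\begin{equation}\label{eq:window}
\frac{x_j}{1+1/(2N)}\le t\le\frac{x_j}{1-1/(2N)}.
\end{equation}
This range has mass at most $2/N$ under $dt/t$. A value satisfying (T3) lies in at least $k$ such ranges, so (T3) contributes at most $(n/k)(2/N)=2$. In total,
\[
\int_\T\frac{dt}t\le\log(200N)+H+1(G>1)\log(32N)+2.
\]
The bound for $C^*$ now follows from \eqref{eq:moments}.

For the interval, let $t^*=\sup\{t\in\T:tD\le a\}$, with $t^*=0$ if this set is empty. When it is nonempty, $D\le a/b\le a$. Hence $|I^*|\le4b+a+t^*$. Divide $(b,\infty)$ into blocks $(2^ib,2^{i+1}b]$, $i\ge0$, and let $\mathcal B$ index the blocks that meet $\T$. Then
\[
t^*\le\sum_{i\in\mathcal B}2^{i+1}b\;1\{D\le a/(2^ib)\},
\]
so $\E t^*\le2a\,\E[(1+T_+)\,\#\mathcal B]$ by \eqref{eq:gap}. The values satisfying (T1) or (T2) meet at most $c(1+\log N+H)$ blocks. Each range \eqref{eq:window} meets at most three blocks, so the values satisfying (T3) meet at most $3n/k=3N$. Thus $\#\mathcal B\le c(N+H)$, and \eqref{eq:moments} gives $\E|I^*|\le c\lambda N$.
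\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C$ have $1-\alpha$ selective coverage with $k$ exceptions. For (a) and (b), take in Lemma \ref{lem:count}
\[
\eta_i=\frac\lambda L(L^2+i-1),\qquad I_i=(-\eta_i-\lambda/L,\,-\eta_i],\qquad Q_i\text{ uniform on }I_i.
\]
Write $\kappa=(1-\alpha)\{1-3\ell/(2N)\}$. Apply \eqref{eq:pratt} at $\bs\mu=(\bs0_m,\bs\beta)$, restrict the integral to the union of the $I_i$, and average over $\bs\beta\sim Q^{n-m}$. Lemma \ref{lem:compare}(ii), Jensen's inequality and Lemma \ref{lem:count} give
\begin{equation}\label{eq:lower}
W_C\ge\sum_{i=1}^\ell\frac\lambda L\,\frac B{\eta_i}\{\psi(\kappa-2\epsilon)-\epsilon\}\ge B\{\psi(\kappa-2\epsilon)-\epsilon\}\log\Big(1+\frac\ell{L^2}\Big),
\end{equation}
provided that the term in braces is positive.

For (a), take $\ell=\lfloor N/2\rfloor\ge1$ and $\epsilon=(1-\alpha)/16$. Then $\kappa\ge4\epsilon$, so the term in braces is at least $\epsilon$. Concavity and $1+\ell\ge\sqrt N$ give $\log(1+\ell/L^2)\ge(\log N)/(2L^2)$. Since $B/\lambda$ is bounded away from zero, (a) follows.

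For (b), fix a small $\epsilon$ and take $\ell=\lfloor\epsilon N\rfloor$, so that $\kappa\ge1-\alpha-3\epsilon/2$. As $N\to\infty$ we have $B/\lambda\to1$ and $\log(1+\ell/L^2)/\log N\to1$. By \eqref{eq:lower}, the lower limit in (b) is at least $\psi(1-\alpha-4\epsilon)-\epsilon$. This tends to $\log(1/\alpha)$ as $\epsilon\to0$.

For (c), suppose that $C$ is always an interval and let $\epsilon=(1-2\alpha)/10$. If $N<4/\epsilon$, the bound follows from (a). Otherwise take $\ell=\lfloor\epsilon N\rfloor$ and $\eta_i=L\lambda(1+\epsilon)^{i-1}$, and let $Q_i$ be the point mass on $I_i=\{-\eta_i\}$. Lemma \ref{lem:count} gives
\[
\bar R_if_{-\eta_i}\ge1-\alpha-5\epsilon/2.
\]
The distributions $\bar R_i$ and $\bar R_{i+1}$ differ only in the rate of $d$, so $d\bar R_{i+1}/d\bar R_i\le1+\epsilon$. Hence $\bar R_if_{-\eta_{i+1}}\ge1-\alpha-7\epsilon/2$ for $i<\ell$.

Let $f_i^*(\bs z)$ be the fraction of permutations $\pi$ for which $C(\pi\bs z)$ contains both $-\eta_i$ and $-\eta_{i+1}$. Then $f_i^*\ge f_{-\eta_i}+f_{-\eta_{i+1}}-1$, so $\bar R_if_i^*\ge1-2\alpha-6\epsilon=4\epsilon$. By Lemma \ref{lem:compare}(ii) and $\psi(x)\ge x$,
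\[
\int\E_{(\bs0_m,\bs\beta)}f_i^*(\bs Z)\,Q^{n-m}(d\bs\beta)\ge\frac{2\epsilon B}{\eta_i}.
\]
An interval containing both points contains the segment between them, which has length $\epsilon\eta_i$. These segments have disjoint interiors. Summing over $i<\ell$ and using $\ell-1\ge\epsilon N/2$, we obtain
\[
W_C\ge2\epsilon^2B(\ell-1)\ge\epsilon^3BN.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowest}]
Take $\epsilon=(1-\alpha)/4$ in Lemma \ref{lem:compare}. Let $\Gamma>L\lambda$ and set every coordinate of $\bs\beta$ equal to $-\Gamma$. For $L\lambda\le\eta<\Gamma$, the vector $(-\eta,\eta,\bs0_{m-2},\bs\beta)$ has $n-m\ge k$ coordinates strictly below its first. The group with mean $-\eta$ therefore has selective coverage at least $1-\alpha$ under every relabeling. Lemma \ref{lem:compare}(i) gives $R_{\eta,\bs\beta}f_{-\eta}\ge3\epsilon$. By Lemma \ref{lem:compare}(ii) and \eqref{eq:pratt},
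\[
W_C\ge\int_{L\lambda}^\Gamma\frac{\epsilon B}\eta\,d\eta=\epsilon B\log\frac\Gamma{L\lambda}.
\]
Letting $\Gamma\to\infty$ completes the proof.
\end{proof}

\end{document}
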